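# Boosting With the Smoothed 0–1 Loss: Optimal Rates for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

Bühlmann and Yu (2003) asked whether boosting can attain the classification rates of Mammen and Tsybakov, which depend only on the decision boundary and the noise near it. This article shows that it can. The algorithm is functional gradient descent on a smoothed 0–1 loss, started at 0, with one fixed smoothing spline as the learner. The loss is not convex, and the conditional class probability may be discontinuous everywhere. Nevertheless, after polynomially many steps the iterate attains the minimax rate for smooth boundary fragments, with no logarithmic factor. The result holds in every dimension, under bounded noise or a two-sided margin condition of any order. With a validation sample, the same rate is attained when the smoothness and the margin exponent are unknown, and when the boundary is a closed surface of unknown shape. The proof shows that the iterates never become rough enough, even locally, to be trapped by the noise.

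KEY WORDS: Boundary fragment; Functional gradient descent; Margin condition; Minimax rate; Nonconvex optimization; Smoothing spline.

## 1. INTRODUCTION

The statistical theory of boosting mostly treats classification as function estimation. Bühlmann and Yu (2003) analyzed $L_2$Boost with a smoothing spline in this way. They estimated the conditional class probability and took a sign. This requires a smooth probability, and the resulting rates are slower than $n^{-1/2}$.

Mammen and Tsybakov (1999) showed that smoothness of the decision boundary can replace smoothness of the probability. If the boundary has smoothness $\beta$ in dimension $d$ and the margin exponent is $\kappa\ge1$, their rate for the excess risk is

$$n^{-\kappa/(2\kappa-1+\rho)},\qquad \rho=(d-1)/\beta. \tag{1}$$

It can be arbitrarily close to $n^{-1}$. Their estimators minimize the number of training errors over a large class of sets. Bühlmann and Yu (2003, sec. 5.1.1) noted the computational difficulty of this minimization and left open whether boosting achieves such rates.

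Later work near (1) has largely relied on global minimization. Tsybakov (2004) and Tsybakov and van de Geer (2005) obtained adaptive versions up to logarithms. Hu, Liu, Shang, and Cheng (2022) reached (1) up to logarithms with neural networks that minimize the empirical 0–1 loss. The dyadic trees of Scott and Nowak (2006) are computable, but their near-optimality concerns boundaries that are at most Lipschitz. Smoother boundaries can be fitted by exhaustive search over polynomials in each cell of a grid, following Korostelev and Tsybakov (1993). The rates known for boosting concern convex costs and assume regularity of the function that minimizes the cost (Blanchard, Lugosi, and Vayatis 2003; Wei, Yang, and Wainwright 2019; Zeng, Zhang, and Lin 2020). We know of no earlier proof that a boosting iteration attains (1).

Our answer uses two ingredients from Bühlmann and Yu's article. One is the smoothing spline learner with a fixed penalty. The other is the smoothed 0–1 loss, which they used only as an analytical device. We run gradient descent on it and prove two results:

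1. The boosted smoothing spline attains (1) for boundary fragments, with no logarithmic factor and no preliminary estimate. This covers every $\kappa\ge1$ and every $\beta$ up to the order of the spline. For $\kappa>1$ we assume a two-sided margin condition, under which (1) is still the minimax rate.
2. Validation gives the same rate, in polynomial time, without knowledge of $\beta$, $\kappa$, or the shape of the boundary.

Section 2 describes the algorithm. Section 3 presents the first result and explains why local minima do no harm. Section 4 presents the second result, and Section 5 discusses the scope of both.

## 2. BOOSTING WITH TAPERED RESIDUALS

Let $(Y_i,X_i)$, $i=1,\dots,n$, be iid, with $Y_i\in\{-1,1\}$ and $X_i\in[0,1]^d$, $d\ge2$. Put $D=d-1$ and write $X=(V,T)$, where $V\in[0,1]^D$. We first consider classifiers $\operatorname{sign}F(x)$ with $F(v,t)=t-g(v)$.

The smoothed 0–1 loss of Bühlmann and Yu (2003, sec. 6.1) and its negative derivative are

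$$C_\gamma(z)=\Big(1-\frac{e^{z/\gamma}}2\Big)\mathbf 1_{[z<0]}+\frac{e^{-z/\gamma}}2\mathbf 1_{[z\ge0]},\qquad k_\gamma(z)=\frac{e^{-|z|/\gamma}}{2\gamma}.$$

The negative gradient of $C_\gamma(yF)$ is the *tapered residual* $yk_\gamma(F)$.

Fix an integer $r\ge D$ and any $\lambda>0$, neither depending on $n$. Let $\mathcal H$ be the space of functions on $\mathbb R^D$ for which

$$J(f)=\sum_{i_1,\dots,i_r}\int_{\mathbb R^D}(\partial_{i_1}\cdots\partial_{i_r}f)^2<\infty.$$

The learner is the thin-plate smoothing spline

$$\mathcal Su=\arg\min_{f\in\mathcal H}\ n^{-1}\sum_{i=1}^n(u_i-f(V_i))^2+\lambda J(f). \tag{2}$$

It is almost surely well defined for large $n$. For $d=r=2$ it is the cubic smoothing spline. Write $[y]=\min(1,\max(0,y))$.

**Tapered boosting algorithm**

*Step 1 (initialization).* Set $\hat g_0=0$ and $m=0$.

*Step 2 (fitting the gradient).* Compute $U_i=Y_ik_\gamma(T_i-[\hat g_m(V_i)])$ for $i=1,\dots,n$, and update

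$$\hat g_{m+1}=\hat g_m-\gamma^2\,\mathcal SU.$$

*Step 3 (iteration).* Replace $m$ by $m+1$ and return to Step 2.

The classifier after $m$ steps is $\widehat{\mathcal C}_m(v,t)=\operatorname{sign}(t-\hat g_m(v))$. This is gradient boosting in the sense of Friedman (2001), with a constant step size. The truncation $[\cdot]$ keeps the gradient from vanishing when the fitted boundary leaves the cube.

Up to scaling, AdaBoost gives an observation the weight $e^{-YF}$, whereas Step 2 gives it the weight $e^{-|YF|}$. Costs of this kind are not new. They appear in the smoothed maximum score estimator (Horowitz 1992) and in robust boosting (Mason, Baxter, Bartlett, and Frean 2000; Freund 2001; Li and Bradic 2018). Our contribution is the guarantee for the iterates.

## 3. BOOSTING A SMOOTHING SPLINE FOR BOUNDARY FRAGMENTS

### 3.1 Theory

Let $p$ be the density of $X$, let $\eta(x)=\mathbb E[Y|X=x]$, and put $q=\eta p$. The excess of the misclassification probability of a classifier $\mathcal C$ over the Bayes risk is

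$$\mathcal E(\mathcal C)=\int|q(x)|\,\mathbf 1_{[\mathcal C(x)\ne\operatorname{sign}q(x)]}\,dx.$$

For $\beta>0$, $\kappa\ge1$, and $A>2$, let $\mathcal P(\beta,\kappa,A)$ contain the distributions that satisfy the following conditions for some $g^*:\mathbb R^D\to\mathbb R$.

**(A1)** The derivatives of $g^*$ of order less than $\beta$ are bounded by $A$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$. On $[0,1]^D$ we have $1/A\le g^*\le1-1/A$.

**(A2)** Almost everywhere on the cube, $p\le A$ and

$$A^{-1}|t-g^*(v)|^{\kappa-1}\le\operatorname{sign}(t-g^*(v))\,q(v,t)\le A|t-g^*(v)|^{\kappa-1}.$$

Neither $p$ nor $\eta$ needs to be continuous, and the noise need not be symmetric about the boundary. For $\kappa=1$, the upper bound follows from $p\le A$, so (A2) is the bounded noise condition $|q|\ge1/A$. For $\kappa>1$, it is a two-sided margin condition of the type used by Castro and Nowak (2008) and Hu et al. (2022). Tsybakov and van de Geer (2005) used an integrated two-sided condition.

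**Theorem 1 (Optimality of tapered boosting).** Let $0<\beta\le r$, $\kappa\ge1$, $A>2$, and $a>0$. There are constants $L,C,n_0$, depending only on these numbers and on $d,r,\lambda$, with the following property. Suppose that $n\ge n_0$, $0<\gamma\le n^{-a}$, and

$$\gamma^{-\kappa-2r/\beta}\le m\le\gamma^{-\kappa}\big(n\gamma^{2\kappa-1}/L\big)^{2r/D}. \tag{3}$$

Then, for every distribution in $\mathcal P(\beta,\kappa,A)$, with probability at least $1-C/n$,

$$\mathcal E(\widehat{\mathcal C}_m)\le C\gamma^\kappa\qquad\text{and}\qquad\int_{[0,1]^D}\big|[\hat g_m]-g^*\big|\le C\gamma .$$

In particular, for $\gamma=(2L/n)^{1/(2\kappa-1+\rho)}$ and $m=\lceil\gamma^{-\kappa-2r/\beta}\rceil$,

$$\sup_{\mathcal P(\beta,\kappa,A)}\mathbb E\,\mathcal E(\widehat{\mathcal C}_m)=O\big(n^{-\kappa/(2\kappa-1+\rho)}\big).$$

The Appendix contains the proof. As an example, take a twice-differentiable boundary in the plane. The boosted cubic spline has excess risk $O(n^{-2/3})$ under bounded noise and $O(n^{-4/7})$ when $\kappa=2$. Each iteration multiplies a vector by the same smoother matrix. When $\beta=r$, the number of iterations is $O(n^3)$ in every dimension.

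No method has a better rate. The next statement is essentially that of Mammen and Tsybakov (1999, thm. 3). The Appendix verifies it for our class.

**Proposition 1.** If $A$ is large enough in terms of $d,\beta,\kappa$, then there is a $c>0$ such that, for large $n$, every classifier satisfies $\sup_{\mathcal P(\beta,\kappa,A)}\mathbb E\,\mathcal E\ge cn^{-\kappa/(2\kappa-1+\rho)}$.

### 3.2 Why Local Minima Do No Harm

If the fitted boundary has height $y$ above the point $v$, then the population gradient there is

$$G(v,y)=\int_0^1q(v,t)\,k_\gamma(t-[y])\,dt.$$

**Proposition 2.** Assume (A1) and (A2), and put $z=y-g^*(v)$. There are $c,C>0$, depending only on $A$ and $\kappa$, such that for $\gamma\le c$ and almost every $v$,

$$|G(v,y)|\le C\min(\gamma+|z|,1)^{\kappa-1},$$

$$\operatorname{sign}(z)\,G(v,y)\ge c\min(\gamma+|z|,1)^{\kappa-1}\quad\text{whenever }|z|\ge C\gamma .$$

Thus the negative gradient points toward the true boundary outside a strip of width $O(\gamma)$. Convex costs need not have this property. Let $X$ be uniform, with $\eta=1/2$ for $t>1/2$ and $\eta=-1/4$ for $t<1/2$. As $\gamma\to0$, the minimizer of $\mathbb E\log(1+e^{-Y(T-y)/\gamma})$ tends to the solution of $\mathbb P[Y=1,T<y]=\mathbb P[Y=-1,T>y]$. That solution is $7/16$ rather than $1/2$. Long and Servedio (2010) proved a general failure of convex boosting under label noise.

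Correlation between the gradient and the direction to the truth is the basis of perceptron arguments. Diakonikolas, Kontonis, Tzamos, and Zarifis (2020) used it to show that stationary points of a sigmoid loss are good halfspaces under bounded noise. The new difficulty here is the sample gradient at the optimal $\gamma$. When $\kappa=1$, each resolution cell of the strip contains only a bounded number of observations on average, so the noise dominates in a positive fraction of the cells. Moreover, a bound on $J(\hat g_m)$ does not prevent the fit from concentrating its roughness in a small region and following mislabeled points there.

The proof therefore controls local roughness along the boosting path. The spline can become rough near a point only if gradients accumulate near that point. The accumulated gradients are bounded by the accumulated errors, and these stay small as long as the fit is not rough. An induction over the iterations establishes both bounds together.

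### 3.3 Resistance to Overfitting

Theorem 1 holds throughout the interval (3), whose endpoints have ratio $(n\gamma^{2\kappa-1+\rho}/L)^{2r/D}$. A slightly wider taper therefore makes the stopping time much less critical. For the cubic spline in the plane with $\beta=2$ and $\kappa=1$, doubling $\gamma$ doubles the risk bound and multiplies this ratio by 64.

## 4. UNKNOWN SMOOTHNESS, MARGIN, AND SHAPE

A closed boundary is not a graph, but it is locally a graph in some coordinate direction. We consider the following model.

**(B)** The open set $\Omega$ has closure in $(0,1)^d$. Near each point of $\partial\Omega$, after a rotation, $\Omega$ is the region on one side of a graph of Hölder smoothness $\beta>1$. The function $q$ is positive on $\Omega$ and negative outside its closure. Moreover, $p\le A$ and

$$A^{-1}\operatorname{dist}(x,\partial\Omega)^{\kappa-1}\le|q(x)|\le A\operatorname{dist}(x,\partial\Omega)^{\kappa-1}\quad\text{almost everywhere.}$$

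Split the sample into two halves. By the *boosted rules* of an oriented box we mean the classifiers $\widehat{\mathcal C}_m$ computed from the first-half observations in that box, rescaled to the unit cube, for all dyadic $\gamma\in[1/n,1]$ and all $m\le n^{1+2r/D}$. Boxes in which (2) is not well defined are ignored.

**Validated boosting algorithm**

*Step 1.* For each dyadic $h\in[1/\log n,1]$, divide $[0,1]^d$ into cubes of side $h$. Stretch each cube about its center by the factor $8d$ along each coordinate in turn. Keep the resulting boxes that lie in $[0,1]^d$, and use the stretched coordinate, in both orientations, as $T$.

*Step 2.* Form candidates by choosing $h$ and assigning to each cube either a constant label or a boosted rule from one of its boxes. Also include the boosted rules of $[0,1]^d$ itself.

*Step 3.* Return a candidate $\widehat{\mathcal C}$ with the fewest errors on the second half.

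For each $h$, Step 3 separates over the cubes. The whole procedure therefore uses polynomially many arithmetic operations.

**Theorem 2 (Adaptation).** Let $\kappa\ge1$. Suppose that either (A1) and (A2) hold with $0<\beta\le r$, or (B) holds with $1<\beta\le r$. Then

$$\mathbb E\,\mathcal E(\widehat{\mathcal C})\le Cn^{-\kappa/(2\kappa-1+\rho)},$$

where $C$ depends only on $d,r,\lambda,\beta,\kappa,A$ and, under (B), on $\Omega$.

The proof, in the Appendix, combines Theorem 1 with the usual hold-out argument under a margin condition (see Massart 2007, chap. 8).

## 5. DISCUSSION AND CONCLUDING REMARKS

The results have three limits. They concern the cost $C_\gamma$ and make no claim for $L_2$Boost, AdaBoost, or LogitBoost. They cover smoothness only up to the order $r$ of the spline, although $r$ may be chosen arbitrarily large. Finally, for $\kappa>1$, condition (A2) is stronger than the original condition of Mammen and Tsybakov, which bounds only the measure of $\{|q|\le u\}$. We have not proved optimality over that larger class.

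The conclusions are as follows:

1. Boosting attains the rate (1), which answers the question of Bühlmann and Yu affirmatively for these classes.
2. One smoothing spline with an arbitrary fixed penalty suffices. The conditional class probability is never estimated.
3. The nonconvexity of the cost does not affect the rate. Plain descent from 0 needs no restarts and no search over sets.
4. Adaptation to the smoothness, margin exponent, and shape costs only a constant factor.

## APPENDIX: PROOFS

### Proof of Proposition 1

Let $1/\ell=\lceil n^{1/(\beta(2\kappa-1)+D)}\rceil$ and $\gamma=\ell^\beta$. Divide $[0,1]^D$ into cells $Q=v_Q+\ell[0,1]^D$. Take a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)^D$. For signs $\sigma_Q$, put

$$g_\sigma(v)=\tfrac12+\gamma\sum_Q\sigma_Q\,\chi((v-v_Q)/\ell).$$

Let $X$ be uniform and $\psi(z)=\operatorname{sign}(z)|z|^{\kappa-1}/2$. Set $\eta_\sigma=\psi(t-g_\sigma(v))$ if $|t-1/2|\le2\gamma$, and $\eta_\sigma=\psi(t-1/2)$ otherwise. Conditions (A1) and (A2) hold for large $A$ and $n$.

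Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\gamma^{2\kappa-1}\ell^D\le C$. On the set where $v\in Q$ and $|t-1/2|<\gamma\chi((v-v_Q)/\ell)/2$, the two Bayes rules are opposite. The two excess risks of any classifier on that set sum to at least $c\gamma^\kappa\ell^D$. Assouad's lemma gives the lower bound $c\gamma^\kappa$. ∎

### Proof of Proposition 2

Put $w=[y]-g^*(v)$, so that $|w|\le\min(|z|,1)$. The first bound follows from

$$|G|\le\frac A2\int(|w|+\gamma|u|)^{\kappa-1}e^{-|u|}\,du.$$

Now let $z\ge M\gamma$ and $\gamma\le1/(AM)$, where $M\ge2$. Then $w\ge\min(z,1/A)\ge M\gamma$. The values of $t$ with $w-\gamma\le t-g^*\le w$ contribute at least $A^{-1}(w/2)^{\kappa-1}(1-e^{-1})/2$ to $G$. The other values $t>g^*$ contribute a nonnegative amount. The values $t<g^*$ contribute at least

$$-\tfrac A2\Gamma(\kappa)\gamma^{\kappa-1}e^{-w/\gamma}\ge-\tfrac A2\Gamma(\kappa)e^{-M}w^{\kappa-1}.$$

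For large $M$ this gives $G\ge cw^{\kappa-1}$, and $w\ge\min(\gamma+z,1)/(2A)$. Negative $z$ is treated symmetrically. ∎

### Proof of Theorem 1

The constants $c,C$ depend only on $d,r,\lambda,\beta,\kappa,A,a$. The constants $C_K$ may also depend on a number $K\ge1$. We choose $K$ first, then $L\ge2^D$, and then $n_0$.

**Step 1: Scales and local norms.** Let $N$ be the smallest power of 2 with $N^{2r}\ge m\gamma^\kappa$. Put $\ell=1/N$ and $R^2=\gamma^{\kappa+2}m$. By (3),

$$\ell^\beta\le\gamma,\qquad n\gamma^{2\kappa-1}\ell^D\ge2^{-D}L,\qquad1\le R\le\gamma\ell^{-r}\le2^rR. \tag{A.1}$$

In particular, $n^{a/\beta}\le N\le n^{1/D}$ and $n\ell^D\ge n^a$.

Divide $[0,1]^D$ into $N^D$ cells $Q=v_Q+\ell[0,1]^D$. A *block* $B$ is a dyadic cube made of cells, and $|B|$ is its number of cells. For arrays indexed by cells, write $\langle x,y\rangle=\ell^D\sum_Qx_Qy_Q$, with corresponding norms $|x|_1$ and $|x|_2$. We identify the cells with the torus $(\mathbb Z/N\mathbb Z)^D$ and write $\operatorname{dist}$ for its maximum metric.

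Let $\|f\|_Q$ be the norm of $x\mapsto f(v_Q+\ell x)$ in the Sobolev space $H^r((-1,2)^D)$. Up to a constant, it bounds $|f|$ on $Q$ and on the adjacent cells. For $\delta\in\mathcal H$, define the local size and local roughness

$$b_Q=\frac1{\gamma\ell^D}\int_Q|\delta|,\qquad s_Q=\frac1\gamma\min_{\deg\pi\le2r}\|\delta-\pi\|_Q,$$

where $\pi$ ranges over polynomials. Equivalence of norms on polynomials and the Bramble–Hilbert lemma give

$$\|\delta\|_Q\le C\gamma(b_Q+s_Q),\qquad|s|_2^2\le C\gamma^{-2}\ell^{2r}J(\delta)\le CJ(\delta)/R^2. \tag{A.2}$$

Put $\phi(y)=\min(y,1/\gamma)^{\kappa-1}$ and $\Phi(y)=y\phi(y)$. We measure error by

$$\Delta(\delta)=\int_{[0,1]^D}\Phi(1+|\delta|/\gamma)\ \ge\ 1+|b|_1 .$$

Because $\phi$ is nondecreasing, $x\phi(y)\le\Phi(x)+\Phi(y)$. The convex function $\int_0^y\phi$ lies between $\Phi(y)/\kappa$ and $\Phi(y)$, so $\Phi$ satisfies Jensen's inequality up to the factor $\kappa$.

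For $\kappa>1$, a *weight* is any array $\theta\ge1$. For $\kappa=1$, a weight must also satisfy $\theta\le N^{2r}$, and $\theta^{1/(2r)}$ must be 1-Lipschitz on the torus. Put $\Psi(\theta)=\langle1,\Phi(\theta)\rangle\ge|\theta|_1\ge1$.

Let $\alpha$ be the probability distribution on the torus proportional to $(1+\operatorname{dist}(\cdot,0))^{-D-1}$. By the inequalities of Minkowski and Jensen, for every weight $\theta$,

$$\alpha*\theta\ \text{ is a weight},\qquad\Psi(\alpha*\theta)\le\kappa\Psi(\theta). \tag{A.3}$$

**Step 2: The learner and a comparison function.** Write $P$ for the law of $(Y,X)$ and $P_n$ for the empirical measure. By (A2), $c\ell^D\le P(V\in Q)\le A\ell^D$. Let $n_Q$ count the $V_i$ in $Q$. By Chernoff's bound, with probability at least $1-C/n$,

$$\omega_Q=\frac{n_Q}{nP(V\in Q)}\in[1/2,2]\quad\text{for all }Q.$$

From now on we condition on the cell membership of all observations and assume this event. Observations in different cells are then independent. The conditional mean of $P_nf$ is $\bar Pf=\sum_Q\omega_QP(f\mathbf 1_Q)$.

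Let $\langle\cdot,\cdot\rangle_*$ be the inner product with $\|f\|_*^2=P_nf^2+\lambda J(f)$. Then

$$\langle\mathcal Su,f\rangle_*=P_n(uf),\qquad\max_Q\|f\|_Q\le C\|f\|_*. \tag{A.4}$$

The identity is the normal equation for (2). For the inequality, write $f=\pi+f_1$, where $\deg\pi<r$ and $|f_1|\le CJ(f)^{1/2}$ on $[-1,2]^D$. The function $|\pi|$ is at least half its maximum over $[0,1]^D$ on a subcube of fixed size. For large $n$, this subcube contains at least $cn$ observations. Hence $|f|\le C\|f\|_*$ on $[-1,2]^D$. Finally, $\|f\|_Q\le C\sup_{[-1,2]^D}|f|+C\ell^{r-D/2}J(f)^{1/2}$.

Multiply $g^*$ by a smooth cutoff equal to 1 on $[-1,2]^D$. Convolve the product at scale $\ell$ with a smooth, compactly supported kernel of order greater than $r$. The result $g^\circ$ is bounded and supported in a fixed compact set. It satisfies $|g^\circ-g^*|\le C\ell^\beta\le C\gamma$ on $[0,1]^D$, and its derivatives of order $r$ are bounded by $C\ell^{\beta-r}\le C\gamma\ell^{-r}$. Therefore

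$$\|g^\circ\|_*\le CR,\qquad s_Q(g^\circ)\le C. \tag{A.5}$$

Let $U_\delta=Yk_\gamma(T-[g^\circ(V)+\delta(V)])$. Then

$$\bar P(U_\delta f)=\sum_Q\omega_Q\int_QG(v,g^\circ(v)+\delta(v))f(v)\,dv.$$

By Proposition 2, $|G(v,g^\circ+z)|\le C\gamma^{\kappa-1}\phi(1+|z|/\gamma)$. For $|z|\ge C\gamma$, this gradient has the sign of $z$ and satisfies the reverse bound with a smaller constant. Hence both $zG(v,g^\circ+z)$ and $\int_0^zG(v,g^\circ+y)\,dy$ lie between $\gamma^\kappa\{c\Phi(1+|z|/\gamma)-C\}$ and $C\gamma^\kappa\Phi(1+|z|/\gamma)$. Integration over $v$ yields

$$\bar P(U_\delta\delta),\ \int_0^1\bar P(U_{z\delta}\delta)\,dz\ \in\ \big[\gamma^\kappa(c\Delta(\delta)-C),\ C\gamma^\kappa\Delta(\delta)\big]. \tag{A.6}$$

**Step 3: The noise in the gradient.** Let $\varepsilon=C_0L^{-1/2}$, and define $w_Q(\delta)$ by

$$\ell^{-D}\sup_{\|f\|_Q\le1}\big|(P_n-\bar P)(U_\delta f\mathbf 1_Q)\big|=\varepsilon\gamma^{\kappa-1}w_Q(\delta).$$

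The next lemma pays for the vertical position of the fit only once per block. This is what avoids a logarithmic factor when $\kappa=1$.

**Lemma A.1.** For a suitable constant $C_0$, there are variables $\xi_B\ge0$, each depending only on the observations in the block $B$, such that $\mathbb P[\xi_B>y]\le e^{-|B|-y/2}$ for $y\ge0$ and, for all $\delta\in\mathcal H$,

$$\sum_{Q\subset B}w_Q(\delta)\le C\sum_{Q\subset B}(1+s_Q)+C\min_{Q\subset B}\log(1+b_Q)+\xi_B .$$

*Proof.* A *code* for $Q$ is a pair $(\pi,\nu)$. Here $\nu\ge1$ is an integer, and $\pi$ is a polynomial of degree at most $2r$ whose coefficients in $(v-v_Q)/\ell$ belong to $\gamma\mathbb Z$. Say that $\delta$ *fits* the code if $\|\delta-\pi\|_Q\le\nu\gamma$.

Fix a code. Consider the functions $2\gamma U_\delta f$, where $\delta$ fits the code and $\|f\|_Q\le1$, under the law $P(\cdot\,|V\in Q)$. They are bounded by $C$ and have second moments at most $C\gamma$.

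The unit ball of $H^r$ on a cube has supremum-norm entropy $O(u^{-D/r})$ (Birman and Solomjak 1967). Since $r\ge D$, for $0<u\le1$ we can approximate $(\delta/\gamma,f)$ uniformly within $u$ using at most $\exp(C\nu/u)$ pairs $(\delta'/\gamma,f')$ from the same class. Because $\log k_\gamma$ is $\gamma^{-1}$-Lipschitz,

$$|2\gamma U_\delta f-2\gamma U_{\delta'}f'|\le Cu\,\gamma|U_{\delta'}|.$$

This gives brackets of $L_2$ size $Cu\sqrt\gamma$. The bracketing integral up to $C\sqrt\gamma$ is thus at most $C\sqrt{\nu\gamma}$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) now bounds the expected uniform deviation of the sample means by $C(\sqrt{\nu\gamma/n_Q}+\nu/n_Q)$. By Talagrand's inequality (Bousquet 2002), the deviation is at most

$$C\big(\sqrt{(\nu+y)\gamma/n_Q}+(\nu+y)/n_Q\big)$$

with probability at least $1-e^{-y}$. Multiply by $n_Q/(2\gamma n\ell^D)\le C/\gamma$ and use $\gamma n_Q\ge cL\gamma^{2-2\kappa}$. For a suitable $C_0$, all $\delta$ fitting the code then satisfy

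$$w_Q(\delta)\le\nu+\zeta(Q,\pi,\nu),$$

where $\zeta\ge0$ depends only on the observations in $Q$ and $\mathbb P[\zeta>y]\le e^{-y}$. Thus $\mathbb Ee^{\zeta/2}\le2$.

Call a family $(\pi_Q,\nu_Q)_{Q\subset B}$ *realizable* if a single $\delta$ fits all of its codes. For cells $Q,Q'$ sharing a face, realizability implies $|\pi_Q-\pi_{Q'}|\le C\gamma(\nu_Q+\nu_{Q'})$ on $Q'$. Given $\pi_Q$ and the $\nu$'s, this leaves at most $(2\nu_Q\nu_{Q'})^C$ choices for $\pi_{Q'}$. Follow a spanning tree of $B$ from a root $Q_0$. Its degrees are at most $2D$, so there are at most $\prod_Q(2\nu_Q)^C$ realizable families with given $\pi_{Q_0}$ and given $\nu$'s. Define

$$Z_B=\sum_{Q_0\subset B}\ \sum_{\text{realizable}}\Big(1+\frac{\|\pi_{Q_0}\|_{Q_0}}\gamma\Big)^{-C_1}\exp\sum_{Q\subset B}\Big\{\frac{\zeta(Q,\pi_Q,\nu_Q)}2-C_1\nu_Q\Big\}.$$

By independence, for a large constant $C_1$,

$$\mathbb EZ_B\le C|B|\Big(2\sum_{\nu\ge1}(2\nu)^Ce^{-C_1\nu}\Big)^{|B|}\le e^{-|B|}.$$

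Put $\xi_B=2\max(\log Z_B,0)$. Its tail bound follows from Markov's inequality.

Given $\delta$, round the coefficients of its best polynomial approximation in each cell. This produces a realizable family with $\nu_Q\le C(1+s_Q)$ and $\|\pi_Q\|_Q\le C\gamma(1+b_Q+s_Q)$. Choose as root a cell that minimizes $b_Q$. The corresponding term of $Z_B$ is at most $e^{\xi_B/2}$, and taking logarithms proves the lemma. ∎

Let $\tau=2$ if $\kappa=1$, and $\tau=\max(2,\kappa/(\kappa-1))$ otherwise. With probability at least $1-C/n$,

$$\max_Q\xi_Q\le4\log n,\qquad\ell^D\sum_B|B|^{2r/D}(\xi_B+\xi_B^\tau)\le C, \tag{A.7}$$

where the sum runs over all blocks. The first bound is a union bound. In the second, the terms from blocks of equal size are independent, there are at most $\ell^{-D}$ of them, and each has $L_k$ norm at most $C_k|B|^{2r/D}e^{-|B|/k}$. The normalized sum therefore has bounded mean. By the Marcinkiewicz–Zygmund inequality, its centered $L_k$ norm is at most $C_k\ell^{D/2}$. Since $\ell\le n^{-a/\beta}$, Markov's inequality with a large fixed $k$ gives the claim.

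We assume (A.7) from here on. The rest of the proof is deterministic.

**Lemma A.2.** Let $\|\delta\|_*\le KR$ and $0\le z\le1$. Let $b,s,\Delta$ refer to $\delta$, and put $w=w(z\delta)$. For large $n$:

a. $|s|_2\le C_K$ and $|w|_2^2\le C_K\Delta$.

b. Every weight $\theta$ satisfies $\langle\theta,w\rangle\le C_K\{\Psi(\theta)+\langle\theta,s\rangle+\Delta\}$.

c. There is a weight $\theta\ge b$ with $\Psi(\theta)\le C_K\Delta$.

*Proof.* Replacing $\delta$ by $z\delta$ can only decrease $b$ and $s$. Lemma A.1 for single cells therefore gives

$$w_Q\le C(1+s_Q)+y_Q,\qquad y_Q=C\log(1+b_Q)+\xi_Q.$$

Assertion a follows from (A.2) and (A.7). Also, (A.1) and (A.4) give $b_Q\le C_KN^r$.

*The case $\kappa>1$.* Here $y_Q\le C_K\log n\le C_K\gamma^{1-\kappa}$. If $\theta_Q>1/\gamma$, then $\theta_Qy_Q\le C_K\Phi(\theta_Q)$. Otherwise, Young's inequality gives $\theta_Qy_Q\le\Phi(\theta_Q)+y_Q^{\kappa/(\kappa-1)}$. By (A.7), the last term has average at most $C(1+|b|_1)\le C\Delta$. This proves b. For c, take $\theta=1+b$ and use Jensen's inequality.

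*Assertion b for $\kappa=1$.* Put $\theta_B=|B|^{2r/D}$, and partition the cube into the maximal blocks with $\theta_B\le\min_B\theta$. On each of them, $\theta\le4^{2r}\theta_B$. For the whole cube this follows from $\theta\le N^{2r}$. For a smaller block it follows from the Lipschitz property, because the parent block violates the condition.

With $y_B=\min_B\log(1+b_Q)$, Young's inequality gives

$$\theta_By_B=|B|\,\theta_B^{1-D/(2r)}y_B\le|B|\big(\theta_B+y_B^{2r/D}\big)\le C\sum_{Q\subset B}(\theta_Q+b_Q).$$

Multiply the inequality of Lemma A.1 by $\ell^D\theta_B$, sum over the partition, and apply (A.7). This proves b.

*Assertion c for $\kappa=1$.* For large $n$, the numbers $h_Q=(1+b_Q)^{1/(2r)}$ lie in $[1,N]$. Hence

$$\theta_Q=\Big(\max_{Q'}\{h_{Q'}-\operatorname{dist}(Q,Q')\}\Big)^{2r}$$

is a weight, and $\theta\ge1+b$. From the closed torus balls with center $Q$ and radius $h_Q$, select a disjoint family greedily in order of decreasing radius. Every cell then lies within distance $3h$ of the center of a selected ball of radius $h$ for which $\theta\le h^{2r}$ at that cell. Thus

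$$\sum_Q\theta_Q\le C\sum_{\text{selected}}h^{2r+D}.$$

Each selected ball contains a block $B$ that contains its center and has side length in $(h/2,h]$, measured in cells. Let $e_B=\gamma^{-2}\ell^{2r-D}J_B(\delta)$, where $J_B$ is the part of the integral $J$ over $B$. The scaled Sobolev inequality on $B$ gives

$$h^{2r}\le1+\sup_B\frac{|\delta|}\gamma\le\frac C{|B|}\sum_{Q\subset B}(1+b_Q)+Ch^{r-D/2}e_B^{1/2}.$$

The last term is at most $h^{2r}/2+Ch^{-D}e_B$. Hence $h^{2r+D}\le C\sum_{Q\subset B}(1+b_Q)+Ce_B$. These blocks are disjoint, so

$$\Psi(\theta)=|\theta|_1\le C\{1+|b|_1+\gamma^{-2}\ell^{2r}J(\delta)\}\le C_K\Delta.\qquad∎$$

**Step 4: Local roughness of a spline.** For a vector $u\in\mathbb R^n$, put

$$M_Q(u)=\ell^{-D}\sup_{\|f\|_Q\le1}|P_n(uf\mathbf 1_Q)|.$$

**Lemma A.3.** For every $u$ and $Q$,

$$s_Q(\mathcal Su)\le C\gamma^{-1}\ell^{2r}\{(\alpha*M(u))_Q+\|\mathcal Su\|_*\}.$$

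*Proof.* Let $E$ be the fundamental solution of the $r$th power of the negative Laplacian. It is a multiple of $|v|^{2r-D}$ for odd $D$ and of $|v|^{2r-D}\log|v|$ for even $D$. With $\tilde u_i=u_i-(\mathcal Su)(V_i)$, the spline has the representation (Wahba 1990, sec. 2.4)

$$\mathcal Su=\pi+(n\lambda)^{-1}\sum_i\tilde u_iE(\cdot-V_i),\qquad\deg\pi<r.$$

By (A.4), $M_{Q'}(\tilde u)\le M_{Q'}(u)+C\|\mathcal Su\|_*$.

Fix $Q$ and rescale by $v=v_Q+\ell x$. The function $E(\ell x)-\ell^{2r-D}E(x)$ is a polynomial of degree at most $2r$. Modulo such polynomials, the observations in a cell $Q'$ contribute $\lambda^{-1}\ell^{2r}E*\mu$ to the spline. Here $\mu$ is a signed measure on $j+[0,1]^D$, with $j=(v_{Q'}-v_Q)/\ell$, and

$$|\mu(f)|\le M_{Q'}(\tilde u)\,\|f\|_{H^r(j+(-1,2)^D)}.$$

If $|j|_\infty\le4$, we can replace $E$ by $\chi E$ for a fixed smooth cutoff $\chi$ without changing $E*\mu$ on $(-1,2)^D$. The $r$th power of the negative Laplacian maps $\chi E$ to a point mass plus a smooth function of compact support. So the Fourier transform of $\chi E$ is $O((1+|\cdot|)^{-2r})$, and

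$$\|(\chi E)*\mu\|_{H^r(\mathbb R^D)}\le C\|\mu\|_{H^{-r}(\mathbb R^D)}\le CM_{Q'}(\tilde u).$$

If $|j|_\infty\ge5$, subtract from $E(x-y)$ its Taylor polynomial of degree $2r$ in $x$ at $x=0$. Derivatives of $E$ of any order $k>2r$ are homogeneous of degree $2r-D-k$. For $x\in(-1,2)^D$ and $y\in j+(-1,2)^D$, all derivatives of the remainder of order at most $r$ in each variable are therefore $O(|j|_\infty^{-D-1})$. Its integral against $\mu$ has norm at most $C|j|_\infty^{-D-1}M_{Q'}(\tilde u)$ in $H^r((-1,2)^D)$.

Sum over $Q'$ and use $\operatorname{dist}(Q,Q')\le|j|_\infty$. ∎

**Step 5: Induction along the boosting path.** Call $\delta$ *regular* if

$$\|\delta\|_*\le KR\qquad\text{and}\qquad\langle\theta,s(\delta)\rangle\le K\Psi(\theta)\ \text{ for every weight }\theta.$$

Let $\delta$ be regular and $0\le z\le1$. By (A.2),

$$|(P_n-\bar P)(U_{z\delta}\delta)|\le C\varepsilon\gamma^\kappa\langle b+s,w(z\delta)\rangle\le C_K\varepsilon\gamma^\kappa\Delta(\delta).$$

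Here the term with $s$ is bounded by the Cauchy–Schwarz inequality and Lemma A.2a. The term with $b$ is bounded by Lemma A.2b, applied to the weight from Lemma A.2c. We also have

$$M_Q(U_\delta)\le\gamma^{\kappa-1}\Big\{C\ell^{-D}\int_Q\phi(1+|\delta|/\gamma)+\varepsilon w_Q(\delta)\Big\}.$$

Whatever the value of $K$, we can take $L$ so large that every factor $C_K\varepsilon$ here and below is less than a small fixed constant. The following bounds then hold for all regular $\delta$, *with constants that do not depend on $K$*. By (A.6),

$$P_n(U_\delta\delta),\ \int_0^1P_n(U_{z\delta}\delta)\,dz\ \in\ \big[\gamma^\kappa(c\Delta(\delta)-C),\ C\gamma^\kappa\Delta(\delta)\big]. \tag{A.8}$$

By Lemma A.2b and $x\phi(y)\le\Phi(x)+\Phi(y)$, every weight $\theta$ satisfies

$$\langle\theta,M(U_\delta)\rangle\le C\gamma^{\kappa-1}\{\Psi(\theta)+\Delta(\delta)\}. \tag{A.9}$$

By (A.4), $\|\mathcal Su\|_*^2=P_n(u\,\mathcal Su)\le C|M(u)|_1\|\mathcal Su\|_*$. Lemma A.2a and $\gamma^{\kappa-1}\phi\le1$ then give

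$$\|\mathcal SU_\delta\|_*^2\le C|M(U_\delta)|_1^2\le C\gamma^{\kappa-1}\Delta(\delta). \tag{A.10}$$

Put $\delta_j=\hat g_j-g^\circ$ and $\Delta_j=\Delta(\delta_j)$. Let $0\le k\le m$, and suppose that $\delta_j$ is regular for all $j<k$. For these $j$, (A.4), (A.8), and (A.10) imply

$$\begin{aligned}\|\delta_{j+1}\|_*^2&=\|\delta_j\|_*^2-2\gamma^2P_n(U_{\delta_j}\delta_j)+\gamma^4\|\mathcal SU_{\delta_j}\|_*^2\\&\le\|\delta_j\|_*^2-\gamma^{\kappa+2}(c\Delta_j-C),\end{aligned}$$

because $\gamma$ is small. Summing, and using (A.5) and $R^2=\gamma^{\kappa+2}m$, we obtain

$$\|\delta_k\|_*\le CR,\qquad\sum_{j<k}\Delta_j\le Cm. \tag{A.11}$$

The learner is linear, so $\hat g_k=\mathcal S(-\gamma^2\sum_{j<k}U_{\delta_j})$. Moreover, $\|\hat g_k\|_*\le CR$. Apply Lemma A.3, move the symmetric convolution onto the weight, and use (A.3), (A.9), and (A.11). For every weight $\theta$,

$$\begin{aligned}\langle\theta,s(\hat g_k)\rangle&\le\frac{C\ell^{2r}}\gamma\Big\{\gamma^2\sum_{j<k}\langle\alpha*\theta,M(U_{\delta_j})\rangle+R\Psi(\theta)\Big\}\\&\le\frac{C\ell^{2r}}\gamma\Big(\frac{R^2}\gamma+R\Big)\Psi(\theta)\ \le\ C\Psi(\theta).\end{aligned}$$

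The last step uses (A.1). By (A.5), a bound of the same form holds for $s(\delta_k)$.

The constants in this bound and in (A.11) do not depend on $K$. Fix $K$ larger than both. Then $\delta_k$ is regular. The argument includes $k=0$, where the hypothesis is empty. By induction, $\delta_0,\dots,\delta_m$ are all regular, and (A.11) holds with $k=m$.

**Step 6: The last iterate.** Define

$$\Lambda(g)=n^{-1}\sum_iY_i\int_0^{g(V_i)}k_\gamma(T_i-[y])\,dy.$$

The integrand is Lipschitz in $y$ with constant $1/(2\gamma^2)$. By (A.4),

$$\Lambda(\hat g_{j+1})\le\Lambda(\hat g_j)-\gamma^2\|\mathcal SU_{\delta_j}\|_*^2+\tfrac14\gamma^2P_n(\mathcal SU_{\delta_j})^2\le\Lambda(\hat g_j).$$

By (A.11), some $j<m$ has $\Delta_j\le C$. Since $\Lambda(g^\circ+\delta)-\Lambda(g^\circ)=\int_0^1P_n(U_{z\delta}\delta)\,dz$, (A.8) gives

$$\gamma^\kappa(c\Delta_m-C)\le\Lambda(\hat g_m)-\Lambda(g^\circ)\le\Lambda(\hat g_j)-\Lambda(g^\circ)\le C\gamma^\kappa.$$

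Thus $\Delta_m\le C$. Because $|[\hat g_m]-g^*|\le\min(|\delta_m|+C\gamma,1)$, condition (A2) yields

$$\mathcal E(\widehat{\mathcal C}_m)\le A\int_{[0,1]^D}\big|[\hat g_m]-g^*\big|^\kappa\le C\gamma^\kappa\Delta_m\le C\gamma^\kappa.$$

The $L_1$ bound follows from Jensen's inequality.

For the final assertion, take any $a<1/(2\kappa-1+\rho)$. With the stated $\gamma$, the endpoints of (3) have ratio $2^{2r/D}\ge4$, so the stated $m$ lies between them. The exceptional event adds at most $C/n$ to the expected excess risk. ∎

### Proof of Theorem 2

We first find a good candidate. Under (A1) and (A2), apply Theorem 1 to the $n'=\lfloor n/2\rfloor$ first-half observations. Choose a dyadic $\gamma$ with $2L\le n'\gamma^{2\kappa-1+\rho}\le C$, and let $m=\lceil\gamma^{-\kappa-2r/\beta}\rceil$. By (3), $m\le n^{1+2r/D}$. This candidate has expected excess risk of the order (1).

Under (B), fix a dyadic $h$ that is small in terms of $\Omega$. It is among the values used once $n$ is large. On a cube that does not meet $\partial\Omega$, a constant label is the Bayes rule.

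Suppose that a cube meets $\partial\Omega$ at $x_0$. Choose a coordinate in which the unit normal at $x_0$ has absolute value at least $d^{-1/2}$. By compactness and the implicit function theorem, in a neighborhood of $x_0$ of uniform radius, $\partial\Omega$ is a graph in this coordinate with Hölder smoothness $\beta$ and slope at most $\sqrt d$. Over the base of the cube, the graph stays within $dh$ of the height of $x_0$. It therefore lies in the middle half of the stretched box, which is inside $[0,1]^d$ for small $h$.

In this box, vertical distance to the graph is comparable with distance to $\partial\Omega$. After rescaling and choosing the correct orientation, the conditional distribution belongs to $\mathcal P(\beta,\kappa,A')$ for a constant $A'$. The box has probability bounded below, so it contains $n'\ge cn$ first-half observations except with exponentially small probability. Conditionally on $n'$, apply Theorem 1 as before. Summing over the finitely many cubes again gives a candidate with expected excess risk of the order (1).

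It remains to analyze the selection. In both models, the points within distance $z$ of the boundary have Lebesgue measure at most $Cz$, where distance is vertical under (A2). The lower bound on $|q|$ and the upper bound on $p$ imply

$$\mathbb P[\mathcal C(X)\ne\operatorname{sign}q(X)]\le C\,\mathcal E(\mathcal C)^{1/\kappa}$$

for every classifier $\mathcal C$. The left side bounds the variance of the difference between its 0–1 loss and that of the Bayes rule.

Condition on the first half. The number $M$ of candidates satisfies $\log M\le C(\log n)^{d+1}$. Put $u=\log(2Mn)/n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, the validation excess error of every candidate differs from its excess risk $\mathcal E$ by at most

$$C\sqrt{\mathcal E^{1/\kappa}u}+Cu\le\mathcal E/2+Cu^{\kappa/(2\kappa-1)}.$$

On this event, $\mathcal E(\widehat{\mathcal C})\le3\min_{\mathcal C}\mathcal E(\mathcal C)+Cu^{\kappa/(2\kappa-1)}$, with the minimum taken over the candidates. Because $\rho>0$, the last term is of smaller order than (1). Taking expectations completes the proof. ∎
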